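# Periodic Information Trees: The Optimal Robustness Margin of Output Feedback Is Computable for Full-Dimensional Polytopic Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks how much time-varying uncertainty a discrete-time linear system can tolerate under the best causal output feedback, which may be nonlinear, adaptive and of unbounded memory. The matrices $(A_t,B_t)$ are unmeasured, lie in a known compact set, and vary with a bounded or an arbitrary speed. We first show that the system is exponentially stabilizable if and only if it is stabilized by a finite tree that branches on the measurements and is restarted periodically. The main result bounds the period. Suppose that some controller merely keeps each trajectory bounded when the set and the speed limit are enlarged by $\varepsilon$. Then a tree controller exponentially stabilizes the original system, with an explicit period that depends only on the dimensions, a norm bound and $\varepsilon$. Consequently, for a rational polytope with nonempty interior in the space of pairs $(A,B)$, the optimal robustness margin and the trade-off between the size and the speed of the uncertainty can be computed to any accuracy. The period bound is doubly exponential in the dimensions, so this establishes computability and is not a practical design method. The interior assumption cannot be dropped. Without it, and with only one unmeasured state, it is undecidable whether the optimal margin is infinite or at most one.

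## 1 Introduction

When a robust synthesis criterion is infeasible, the designer would like to know whether the criterion is conservative or the plant cannot be stabilized. Answering this requires a criterion that accounts for all controllers, and a rule for when to stop searching.

Much is known when the state is measured and the parameters vary arbitrarily in a polytope. Polyhedral Lyapunov functions characterize stabilizability [1], and path-dependent Linear Matrix Inequalities (LMIs) are available when past modes are observed [2]. Abdelsalam, Subramanian and Engell [3] simulate a scenario tree every $N$ steps and interpolate between its nodes using the measured state. They prove that their LMIs become feasible for large $N$ whenever a controller of their class exists. Alves Lima, Della Rossa and Girard [4] prove that tree LMIs are also necessary for stabilizability by nonlinear state feedback. In this setting the state is all that the controller needs to know, and good inputs can be interpolated.

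Both properties are lost if part of the state is unmeasured, or if the parameters drift slowly enough to be worth learning. The controller then acts on the set of states and parameters that are consistent with its data [5, 6], and its inputs influence what it will learn. For constant parameters, switching controllers stabilize compact families of stabilizable plants under state feedback, and of minimal plants under output feedback [7, 8]. Adaptive controllers tolerate sufficiently slow drift [9]. Finding the limits of all feedback laws is a long-standing aim of adaptive control [10, 11], and exact answers have been obtained for special classes, such as scalar systems [11, 12]. We know of no method that determines this limit for general time-varying linear systems, even approximately and with unlimited computing time.

### 1.1 Contributions

We carry the periodic use of trees from [3] over to this setting.

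1. **A necessary and sufficient condition.** Exponential stabilizability by arbitrary causal output feedback is equivalent to the existence of a finite *information tree*. The resulting periodic controller also tolerates bounded disturbances of unknown size (Theorem 1).
2. **A bound on the period.** If a slightly enlarged system can be kept bounded by any controller, a tree of explicitly bounded depth exists for the original system (Theorem 2). This is the main result.
3. **Computability of the limit of feedback.** For rational polytopes with nonempty interior, the optimal margin over all controllers is computable, and so is a controller for every smaller rational uncertainty level (Corollary 2). The margin is the same whether one requires boundedness or exponential stability.
4. **Necessity of an assumption on the polytope.** For polytopes with empty interior, the margin cannot be approximated within any factor, even with a known input matrix and one unmeasured state (Theorem 3).

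The proofs are given in Appendix A, and the lemmas behind Theorem 2 in Appendix B.

### 1.2 Progress Over Existing Results

The criteria of [3, 4] need the full state and do not exploit a bound on the drift. Their completeness theorems assert that a suitable $N$ exists. Theorem 2 supplies a number $N$ at which a search can stop, with a conclusion about every controller. It is new, to our knowledge, even for state feedback with bounded drift. The price is that our criterion is not an LMI.

The closest work in method is abstraction-based synthesis. Subset constructions solve finite games of incomplete information [13], and a robustness gap makes abstractions complete for state feedback on compact domains [14]. For output feedback, Majumdar, Ozay and Schmuck [15] treat finite input and output alphabets with a procedure that need not terminate. The obstacle in our problem is that no compact domain is given. A stabilizing controller may need large probing inputs and a large transient, with no bound known in advance. Our main step is to prove that robustness alone bounds the transient that is needed.

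We borrow the subset construction from [13] and the use of a gap from [14]. The scale update of our controller adapts the zooming technique of quantized control [16, 17].

Theorem 3 reduces from matrix mortality [18]. Mortality was used in [19] for systems whose switching signal is the control. Here the control is an ordinary additive input, and the discrete choice is forced by the missing measurement. The result concerns all causal controllers, unlike the NP-hardness of static output feedback [20].

### 1.3 Notations

The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm, so $\|(x,u)\|=\max(\|x\|,\|u\|)$. The unit cube of $\mathbb R^{n_x}$ is $\mathbb B$. For $D=[A\ \ B]$ we write $D(x,u)=Ax+Bu$. The unit ball of such matrices is the polytope $\mathcal B$. By using one column of $\Delta$, one sees that

$$\|w\|\le\eta\|(x,u)\|\quad\Longrightarrow\quad w=\Delta(x,u)\ \text{ for some }\Delta\in\eta\mathcal B. \tag{1}$$

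### 1.4 System Description and Preliminaries

Consider

$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=Cx_t,\qquad C=[\,\mathbf I\ \ 0\,], \tag{2}$$

where $x_t\in\mathbb R^{n_x}$, $u_t\in\mathbb R^{n_u}$, $y_t\in\mathbb R^{n_y}$, $n_u\ge1$ and $1\le n_y\le n_x$. Any known output matrix of full row rank has this form in suitable coordinates. The disturbance $w_t$ is zero unless it is mentioned.

**Assumption 1.** The matrices $D_t=[A_t\ \ B_t]$ are not measured. They satisfy

$$D_t\in\mathbf D,\qquad \|D_{t+1}-D_t\|\le\nu,$$

where the nonempty compact set $\mathbf D$ and the drift bound $\nu\in[0,\infty]$ are known.

We write $\Sigma=(\mathbf D,\nu)$ and call such matrix sequences *admissible* for $\Sigma$. The setting of [3] is a polytope with $\nu=\infty$ and $n_y=n_x$. The *$\varepsilon$-enlargement* of $\Sigma$ is

$$\Sigma_\varepsilon=(\mathbf D+\varepsilon\mathcal B,\ \nu+\varepsilon).$$

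We say that $\Sigma$ is *rational* if $\mathbf D$ is a polytope given by rational vertices and $\nu$ is rational or infinite.

A *controller* is any family of maps $(y_0,\dots,y_t)\mapsto u_t$. No continuity or finite memory is required.

**Definition 1.** $\Sigma$ is *exponentially stabilizable* if there are a controller, $c\ge1$ and $\lambda\in(0,1)$ such that $\|(x_t,u_t)\|\le c\lambda^t\|x_0\|$ for all $t$, all $x_0$ and all admissible sequences. It is *weakly stabilizable* if there is a controller for which each closed-loop trajectory with $x_0\in\mathbb B$ satisfies $\sup_t\|(x_t,u_t)\|<\infty$. This bound may depend on the trajectory.

Two published results are used.

- **Tarski [21].** There is an algorithm that decides every first-order sentence over the reals built from polynomial inequalities with rational coefficients.
- **Mortality [18].** There is no algorithm that decides, for two integer $15\times15$ matrices, whether some finite product of them, with repetitions allowed, is zero. If such a product exists, the pair is called *mortal*.

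## 2 Controller Synthesis with Information Trees

The following example shows why interpolation has to be given up.

**Example 1.** Suppose that an input $v$ produces an unmeasured quantity $h$ with $|h|\le|v-1|$, and that a sensor reports $h$ with an error of at most $|v+1|$. The smallest guaranteed estimation error is $\mu=\min(|v-1|,|v+1|)$. One of the estimates "zero" and "the reading" achieves it, and the reading $0$ is consistent with both $h=\pm\mu$. Thus $v=1$ and $v=-1$ each allow exact estimation, but their mean does not.

**Main Idea.** We let the tree branch on the measurement instead of on the vertices of the polytope. In one period the tree halves the unit cube. Between periods the controller retains a single number, which is its guess of the size of the state.

For $\delta\ge0$, a *$\delta$-scenario* of length $N$ consists of a state $x_0\in\mathbb B$, matrices $D_0,\dots,D_{N-1}$ admissible for $\Sigma_\delta$, and disturbances $w_0,\dots,w_{N-1}$ of norm at most $\delta$. Consider the sentence

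$$\mathsf T_N(\Sigma):\qquad \forall y_0\,\exists u_0\cdots\forall y_{N-1}\,\exists u_{N-1}\ \ \forall\,0\text{-scenarios}:\quad \big[Cx_k=y_k\ \ \forall k<N\big]\ \Rightarrow\ \|x_N\|<\tfrac12 .$$

Each $x_k$ is a polynomial in the scenario and the inputs. Hence $\mathsf T_N(\Sigma)$ is decidable for rational $\Sigma$.

**Definition 2.** An *information tree* of depth $N$ is a finite ordered rooted tree with all leaves at depth $N$. Each node except the root carries an open bounded box in $\mathbb R^{n_y}$ with rational corners, and a rational input vector. A *run* starts at the root. At step $k$ it moves to the first child whose box contains $y_k$ and applies the input of that child. It *fails* if there is no such child. The tree is *$\delta$-contractive* if, in every $\delta$-scenario, the run does not fail and $\|x_N\|<\frac12$.

**Lemma 1.** If $\mathsf T_N(\Sigma)$ holds, there is a $\delta$-contractive tree of depth $N$ for some rational $\delta\in(0,1]$.

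**Lemma 2.** If a $\delta$-contractive tree of depth $N$ exists, there is an integer $H\ge1$ such that

$$\|x_N\|\le\tfrac12\|x_0\|+H\max_{k<N}\|(y_k,u_k,w_k)\| \tag{3}$$

for all initial states, inputs and disturbances, and all sequences admissible for $\Sigma_\delta$.

**Algorithm 1. Periodic Information Tree Controller (PITC).**

*Require:* a contractive tree of depth $N$, a number $G\ge1$ that bounds the norms of all its inputs and of all points of its boxes, and $H$ from (3). Set $r=0$ and repeat the following.

- **Run.** If $r>0$, run the tree for $N$ steps on the scaled measurements $y_t/r$, and multiply its inputs by $r$. If $r=0$, or once the run has failed, apply zero input until the end of the period.
- **Rescale.** Let $m$ be the largest value of $\|(y_t,u_t)\|$ during the period. If $m\le Gr$, replace $r$ by $\frac34r$. Otherwise replace $r$ by $4Hm$.

**Theorem 1.** Under Assumption 1, the following statements are equivalent.

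- **A.** $\Sigma$ is exponentially stabilizable.
- **B.** $\mathsf T_N(\Sigma)$ holds for some $N\ge1$.
- **C.** There are a PITC and constants $\delta>0$, $c\ge1$, $\lambda\in(0,1)$ such that
$$\|(x_t,u_t)\|\le c\lambda^t\|x_0\|+c\sup_k\|w_k\|$$
for all $t$, all $x_0$, all bounded disturbances and all sequences admissible for $\Sigma_\delta$.

If $\mathsf T_N(\Sigma)$ holds, the PITC can be taken with period $N$. For rational $\Sigma$ it can be computed.

**Remark 1.** A contractive tree run at scale $r$ makes the cube $r\mathbb B$ periodically invariant. For small $r$ it also satisfies any constraints that contain a neighbourhood of the origin. It therefore provides an output-feedback counterpart of the periodic invariant sets of [3].

## 3 A Bound on the Period and the Limit of Feedback

Testing $\mathsf T_1,\mathsf T_2,\dots$ finds a controller whenever one exists, but never reveals that none does. The next theorem says when to stop.

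**Theorem 2.** Let Assumption 1 hold and let $0<\varepsilon\le1$. Let $L\ge2$ satisfy $\|D\|\le L-1$ for all $D\in\mathbf D$. Define

$$n=n_x(1+n_x+n_u),\qquad M=\left\lceil\frac{120L}{\varepsilon}\right\rceil^{n},\qquad N_*=2^{M^3}.$$

If $\Sigma_\varepsilon$ is weakly stabilizable, then $\mathsf T_{N_*}(\Sigma)$ holds. In particular, a PITC of period $N_*$ exponentially stabilizes $\Sigma$.

The hypothesis involves no decay rate, transient bound or limit on the inputs. By Theorem 1.C, every exponentially stabilizable $\Sigma$ satisfies it for some $\varepsilon>0$.

**Main Idea.** Call a time step *loud* if the measurement or the input exceeds the current scale of the system. At a loud step, every state consistent with the data is exposed to a perturbation that is not small relative to this scale. The consistent set can then be rounded to one of finitely many shapes, and the rounding error is absorbed by the enlargement. Between loud steps nothing is rounded, and a separate argument bounds the state.

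This gives a game on finitely many shapes, in which each move multiplies the scale by a fixed factor. If the controller can limit the number of moves, it can limit it to the number of shapes, which bounds the transient. If it cannot, the enlarged system has an unbounded trajectory.

**Corollary 1.** Given a rational $\Sigma$ and a rational $\varepsilon\in(0,1]$, an algorithm halts and returns one of the following:

- a PITC that exponentially stabilizes $\Sigma$;
- the correct statement that every controller has an unbounded closed-loop trajectory in $\Sigma_\varepsilon$.

If $\mathbf D$ has interior points, the enlargement can be absorbed by scaling $\mathbf D$. For a nominal model $D_c\in\mathbf D$, define

$$\mathbf D(\gamma)=D_c+\gamma(\mathbf D-D_c),$$

$$\gamma^*=\sup\{\gamma>0:\ (\mathbf D(\gamma),\gamma\nu)\text{ is exponentially stabilizable}\},$$

with $\sup\emptyset=0$. For $\nu=\infty$, this is the usual robustness margin against arbitrarily varying parameters, optimized over all causal controllers.

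**Corollary 2.** Let $\mathbf D$ be a polytope with rational vertices, and let $D_c$ be a rational interior point of $\mathbf D$ in $\mathbb R^{n_x\times(n_x+n_u)}$.

- **A.** Let $0<\gamma<\gamma'$ be rational. Let $0\le\nu<\nu'$ be rational, or let $\nu=\nu'=\infty$. An algorithm returns either a PITC that exponentially stabilizes $(\mathbf D(\gamma),\nu)$, or the correct statement that $(\mathbf D(\gamma'),\nu')$ is not weakly stabilizable.
- **B.** Let $\nu$ be a positive rational number or $\infty$. Then $\gamma^*$ is finite and can be computed to any prescribed accuracy. Its value does not change if exponential stabilizability is replaced by weak stabilizability. For each rational $\gamma\in(0,\gamma^*)$, a stabilizing PITC for $(\mathbf D(\gamma),\gamma\nu)$ can be computed.

Part A, applied on a grid, locates the boundary of the stabilizable region in any bounded part of the $(\gamma,\nu)$ plane to any accuracy. Both parts cover interval models in which every entry of $A$ and $B$ has positive width.

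**Remark 2.** A PITC forgets what it has learned about the parameters at the end of each period. By Part B, a controller that learns forever, and is only required to keep signals bounded, achieves no larger margin.

## 4 Polytopes with Empty Interior

The interior assumption in Corollary 2 might appear to be a convenience of the proof. We now show that the conclusion fails without it.

Let $R_1,R_2$ be integer $15\times15$ matrices and put $\hat R_i=64R_i$. Consider a plant with states $z,\hat z,p,q,\hat q\in\mathbb R^{15}$ and $f,e,h\in\mathbb R$, and with inputs $v\in\mathbb R^{15}$ and $s\in\mathbb R$. A superscript $+$ denotes the next time step:

$$
\begin{aligned}
\hat z^+&=z, & p^+&=v,\\
q^+&=p, & h^+&=\alpha^T(p-\hat R_1\hat z),\\
f^+&=\alpha^T(p-\hat R_1\hat z)+\beta^T(p-\hat R_2\hat z),\\
\hat q^+&=q, & e^+&=h-s,\\
z^+&=\hat q+e\chi .
\end{aligned}\tag{4}
$$

The parameters $\alpha_t,\beta_t,\chi_t$ vary arbitrarily in $[-\gamma,\gamma]^{15}$. All states except $h$ are measured. This is a system of the form (2) with $n_x=78$, $n_u=16$, $n_y=77$, $\nu=\infty$ and a known input matrix. Changing $\gamma$ scales its polytope about the centre.

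The pair $(h,f)$ realizes Example 1. It forces the controller to choose between $v=\hat R_1z$ and $v=\hat R_2z$.

**Theorem 3.** The following statements hold for the plant (4).

- **A.** If $(R_1,R_2)$ is mortal, a periodic linear memoryless output feedback drives the state to zero in a fixed finite time, for every $\gamma$. Hence $\gamma^*=\infty$.
- **B.** If $(R_1,R_2)$ is not mortal and $\gamma\ge1$, every controller has a closed-loop trajectory with $x_0\in\mathbb B$ and $\|x_{4k}\|\ge2^{4k}/4$ for all $k$. Hence $\gamma^*\le1$.

It is therefore undecidable whether $\gamma^*=\infty$ or $\gamma^*\le1$, even when one of the two is known to hold.

Thus Corollary 2.A fails for general polytopes, however large the ratio $\gamma'/\gamma$ is. Also, no computable function of the plant data alone bounds the period of a PITC. The dependence on $\varepsilon$ in Theorem 2 is unavoidable.

**Remark 3.** The unmeasured state is essential to Theorem 3. Suppose that $n_y=n_x$, $\nu=\infty$, and the vertices are $(\bar A_i,\bar B_i)$. The states that can be steered robustly to zero in $k$ steps form the subspace $\mathcal V_k$, where $\mathcal V_0=\{0\}$ and

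$$\mathcal V_{k+1}=\{x:\ \exists u\ \ \forall i\ \ \bar A_ix+\bar B_iu\in\mathcal V_k\}.$$

This increasing chain is stationary after $n_x$ steps, so finite-time stabilizability is decided by linear algebra.

## 5 Conclusion

Finite, periodically restarted trees suffice for robust exponential stabilization by output feedback, with or without a bound on the parameter drift. Any known amount of additional robustness bounds their period. This makes the optimal margin computable for rational polytopes with nonempty interior, whereas for general polytopes it cannot be approximated.

The bound $N_*$ is far too large for numerical use, and we have no matching lower bound. We also do not decide stabilizability exactly at the margin. For structures between those of Sections 3 and 4, such as a fully uncertain $A$ with a known $B$, Corollary 1 applies, but we have not determined whether $\gamma^*$ is computable.

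## Appendix A. Proofs

### Proof of Lemma 1

A *history* of length $k$ is a tuple $\mathbf h=(y_0,u_0,\dots,y_{k-1},u_{k-1})$. A scenario is *consistent* with $\mathbf h$ if these inputs produce these outputs. Call $\mathbf h$ *winning* if $\mathsf T_N(\Sigma)$ is true when its first $2k$ variables are fixed at $\mathbf h$. We prove the following claim by backward induction on $k$.

*Claim.* For each winning $\mathbf h$ of length $k$ there are a neighbourhood $O$ of $\mathbf h$, a rational $\delta\in(0,1]$ and a tree of depth $N-k$ with this property: in every $\delta$-scenario consistent with some history in $O$, continuing with the tree does not fail and gives $\|x_N\|<\frac12$.

Let $k=N$. If the claim were false, there would be histories $\mathbf h_j\to\mathbf h$ and consistent $(1/j)$-scenarios with $\|x_N\|\ge\frac12$. By compactness, a subsequence converges to a $0$-scenario that is consistent with $\mathbf h$ and has $\|x_N\|\ge\frac12$. This is impossible because $\mathbf h$ is winning.

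Let $k<N$. Choose a bounded neighbourhood $O_0$ of $\mathbf h$. Choose a compact set $Y$ that contains $y_k$ for all $1$-scenarios consistent with a history in $O_0$. For each $y\in Y$ there is an input $u$ such that $(\mathbf h,y,u)$ is winning. The induction hypothesis provides a tree, a tolerance $\delta_y$ and a neighbourhood of $(\mathbf h,y,u)$. We may take this neighbourhood to be a product $O_y\times Y_y\times U_y$, where $Y_y$ is an open rational box and $U_y$ is open.

Finitely many of the boxes $Y_y$ cover $Y$. For each of them, give a new root a child labelled with $Y_y$ and a rational point of $U_y$, and attach the corresponding tree. Let $O$ be the intersection of $O_0$ and the selected $O_y$, and let $\delta$ be the least selected $\delta_y$. The first step of the run then cannot fail, and it leads to a history to which the induction hypothesis applies.

The case $k=0$ is the lemma. ∎

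### Proof of Lemma 2

Suppose that (3) fails for every integer $H$. For each $H$ take a violating trajectory, let $m_H$ be the maximum in (3), and normalize so that $\max(\|x_0\|,m_H)=1$. The final states are then bounded, so $m_H\to0$. A subsequence converges to a trajectory $z_k$ of $\Sigma_\delta$ that has zero input, zero disturbance and zero output for $k<N$, and satisfies $\|z_0\|=1$ and $\|z_N\|\ge\frac12$.

Run the tree from $x_0=0$ with the matrices of this trajectory, obtaining states $x_k$. The sequences $x_k\pm z_k$ have the same outputs as $x_k$, so they are the runs from $\pm z_0$. Hence $\|x_N\pm z_N\|<\frac12$, which gives $\|z_N\|<\frac12$. This is a contradiction. ∎

### Proof of Theorem 1

C implies A by taking $w=0$. A implies B by choosing $N$ with $c\lambda^N<\frac12$.

Assume B, and build the PITC from Lemmas 1 and 2. Let $\bar w=\sup_k\|w_k\|$ and $Q=4GH$. At the start of a period put

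$$a=\|x_t\|,\qquad V=\max(a,Qr).$$

A superscript $+$ marks the values at the start of the next period. Inputs never exceed $Gr$ in norm. Hence there is a constant $c_0\ge1$ such that $V^+$, and all states and inputs during the period, are bounded by $c_0\max(V,\bar w)$.

We distinguish three regimes:

$$\text{I}:\ a>Qr,\qquad \text{II}:\ r<a\le Qr,\qquad \text{III}:\ a\le r.$$

Call a period *regular* if $V>Q\bar w/\delta$. Then $H\bar w\le V/4$. For a regular period we make three observations.

1. Suppose that $Hm>V/4$. Then $m>Gr$ and $m>\bar w$. By (3), $a^+\le V/2+Hm<3Hm\le r^+$. The period ends in regime III.
2. Suppose that $Hm\le V/4$. By (3), $a^+\le\frac34V$. If the period starts and ends in regime I, then $V^+\le\frac34V$. If it starts in II or III, then $V=Qr$ and $m\le Gr$. Thus $r^+=\frac34r$ and $a^+\le Qr^+$. The period ends in II or III, with $V^+=\frac34V$.
3. Suppose that the period starts in III. Then $r>0$ and $\bar w<\delta r$, so the data divided by $r$ form a $\delta$-scenario. Hence $m\le Gr$, observation 2 applies, and $a^+<r/2<r^+$. The period ends in III.

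Along consecutive regular periods the regime therefore never moves backwards. The value $V$ shrinks by the factor $\frac34$, except in at most two periods, in which it grows by at most the factor $c_0$. A period that is not regular ends with $V^+\le c_0Q\bar w/\delta$. Initially $V=\|x_0\|$. After $j$ periods we thus have

$$V\le\left(\tfrac43c_0\right)^2\max\left\{\left(\tfrac34\right)^j\|x_0\|,\ c_0Q\bar w/\delta\right\},$$

which proves C.

For rational $\Sigma$, both $\delta$-contractivity of a given tree and validity of (3) for a given $H$ are first-order sentences. Enumerating trees, rational $\delta$ and integers $H$, and applying [21], finds the PITC. ∎

### Proof of Theorem 2

We use the constants $\eta=\varepsilon/5$, $\Lambda$, $J$, $P$ and the system $\Sigma'=\Sigma_{2\eta}$ of Appendix B. Lemma 5 gives a controller for $\Sigma'$ with $\|x_t\|\le\Lambda^P$ for all $x_0\in\mathbb B$.

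Let $\theta=1+\eta/L$. If $(D_t)$ is admissible for $\Sigma$, then

$$\|\theta D_t-D_t\|\le\eta,\qquad \|\theta D_{t+1}-\theta D_t\|\le\nu+2\eta .$$

So $(\theta D_t)$ is admissible for $\Sigma'$, and $(\theta^tx_t,\theta^tu_t)$ is a trajectory of $\Sigma'$. Feed $\theta^ty_t$ to the controller of Lemma 5 and divide its input by $\theta^t$. Since $\log_2\theta\ge\eta/L$, the resulting closed loop of $\Sigma$ satisfies

$$\|x_t\|\le\Lambda^P\theta^{-t}\le2^{PJ-t\eta/L}.$$

Hence $\mathsf T_N(\Sigma)$ holds for every $N>(L/\eta)(PJ+1)$.

It remains to compare this number with $N_*$. Put $m_0=\lceil24L/\eta\rceil\ge240$, so that $M=m_0^n$ with $n\ge3$. From (7), $\Lambda\le m_0^{M+4}$. Therefore $J+1\le(M+4)\log_2m_0+2\le M^2/2$ and $P\le2^{M^3/2}$. This gives

$$(L/\eta)(PJ+1)\le M^3\,2^{M^3/2}<N_*.$$

The last assertion follows from Theorem 1. ∎

### Proof of Corollary 1

Decide $\mathsf T_{N_*}(\Sigma)$ by [21]. If it is true, compute a PITC by Theorem 1. If it is false, $\Sigma_\varepsilon$ is not weakly stabilizable by Theorem 2. ∎

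### Proof of Corollary 2

Find a rational $a>0$ with $D_c+a\mathcal B\subseteq\mathbf D$. By convexity,

$$\mathbf D(\gamma)+a(\gamma'-\gamma)\mathcal B\subseteq\mathbf D(\gamma').$$

Part A follows by applying Corollary 1 to $(\mathbf D(\gamma),\nu)$ with $\varepsilon=\min\{1,\,a(\gamma'-\gamma),\,\nu'-\nu\}$. The last entry is omitted when $\nu=\infty$.

For Part B, decrease $a$ so that $2a\le\nu$. Every sequence in $D_c+\gamma a\mathcal B$ is then admissible for $(\mathbf D(\gamma),\gamma\nu)$. If $\gamma a\ge2$, then by (1) the uncertainty can add either of $\pm2x_t$ to $D_c(x_t,u_t)$. One sign gives $\|x_{t+1}\|\ge2\|x_t\|$. So the system is not weakly stabilizable for $\gamma\ge2/a$.

Fix a rational step $\omega>0$. For $k=1,2,\dots$, apply Part A to the uncertainty levels $k\omega$ and $(k+1)\omega$, with the drift bounds $k\omega\nu$ and $(k+1)\omega\nu$. A negative answer occurs at the latest when $k\omega\ge2/a$. If the first one occurs at index $k$, the margin lies in $[(k-1)\omega,(k+1)\omega]$ for both notions of stabilizability. As $\omega$ is arbitrary, the two margins coincide and are computable. For $\gamma<\gamma^*$, Theorem 1 provides the controller. ∎

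### Proof of Theorem 3

*Part A.* Let $R_{\sigma_{\ell-1}}\cdots R_{\sigma_0}=0$. For all integers $t$, define $\iota(t)=\sigma_{\lfloor t/4\rfloor\bmod\ell}$. Use the feedback

$$v_t=\hat R_{\iota(t)}z_t,\qquad s_t=\begin{cases}0,&\iota(t-2)=1,\\ f_t,&\iota(t-2)=2.\end{cases}$$

Let $t\ge0$. If $\iota(t)=1$, then $h_{t+2}=0$. If $\iota(t)=2$, then $h_{t+2}=f_{t+2}$. In both cases $e_{t+3}=0$, and therefore $z_{t+4}=\hat R_{\iota(t)}z_t$ for all parameter values. It follows that $z_t=0$ for $t\ge4\ell$, and that $x_t=0$ for $t\ge4\ell+3$. The feedback is linear with bounded gains, so it is exponentially stabilizing.

*Part B.* For a word $\sigma$ over $\{1,2\}$ of length $k\ge0$, let $R_\sigma$ and $\hat R_\sigma$ be the corresponding products. Each $R_\sigma$ has an entry of absolute value at least one. If $\zeta$ is uniformly distributed on $[-1,1]^{15}$, the event $\|R_\sigma\zeta\|<4^{-k-1}$ thus has probability at most $4^{-k-1}$. Since $\sum_k2^k4^{-k-1}=\frac12$, some $\zeta$ avoids all these events. For this $\zeta$,

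$$\|\hat R_\sigma\zeta\|\ge 2^{4k}/4\qquad\text{for every word }\sigma\text{ of length }k. \tag{5}$$

Fix a controller. Start with $z_0=\zeta$ and all other states zero. We show that, at each time $t=4k$, the uncertainty can enforce $z_{t+4}=\hat R_iz_t$ for some $i\in\{1,2\}$. Parameters that are not mentioned are set to zero.

Put $d_j=v_t-\hat R_jz_t$ for $j=1,2$. Choose $i$ such that $\mu=\|d_i\|$ is the smaller of the two norms. At time $t+1$, for either sign, there are $\alpha,\beta\in[-1,1]^{15}$ with

$$\alpha^Td_1=\pm\mu,\qquad \beta^Td_2=\mp\mu .$$

They give $f_{t+2}=0$ and $h_{t+2}=\pm\mu$. No measurement up to time $t+2$ depends on the sign, so neither does $s_{t+2}$. Choose the sign for which $|e_{t+3}|=|h_{t+2}-s_{t+2}|\ge\mu$.

At time $t+3$ there is then a $\chi\in[-1,1]^{15}$ with $e_{t+3}\chi=-d_i$. Since $\hat q_{t+3}=v_t$, we obtain $z_{t+4}=v_t-d_i=\hat R_iz_t$. By induction and (5), Part B follows.

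An algorithm that distinguishes the two cases would decide mortality, contrary to [18]. ∎

## Appendix B. Auxiliary Results: Robustness Bounds the Transient

Throughout this appendix the hypotheses of Theorem 2 hold. In particular, $\Sigma_\varepsilon$ is weakly stabilizable. Put $\eta=\varepsilon/5$ and $\Sigma'=\Sigma_{2\eta}=(\mathbf D',\nu')$. All matrices in $\mathbf D'$ have norm at most $L$.

**Relaxed trajectories.** A finite or infinite sequence $(x_t,u_t,D_t)$ is a *relaxed trajectory* if

$$D_t\in\mathbf D',\qquad \|D_{t+1}-D_t\|\le\nu'+\eta,\qquad \|x_{t+1}-D_t(x_t,u_t)\|\le\eta\|(x_t,u_t)\|. \tag{6}$$

By (1), its states and inputs form a trajectory of $\Sigma_\varepsilon$ with matrices $D_t+\Delta_t$, where $\|\Delta_t\|\le\eta$. Indeed, these matrices lie in $\mathbf D+3\eta\mathcal B$ and have increments of norm at most $\nu+5\eta$. Relaxed trajectories remain relaxed when states and inputs are multiplied by a common factor. Two of them can be joined at a common pair $(x_t,D_t)$.

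**Basic cells.** The set $\mathbb B\times\mathbf D'$ lies in the unit ball of the norm $\max(\|x\|,\|D\|/L)$, on a space of dimension $n$. By the usual volume argument, this ball is covered by at most $(24L/\eta)^n\le M$ balls of radius $\eta/(8L)$. Hence $\mathbb B\times\mathbf D'$ has a partition into at most $M$ *basic cells*, within each of which

$$\|x-x'\|\le\frac{\eta}{4L},\qquad \|D-D'\|\le\eta .$$

Define the constants

$$K=\frac{4L^{M+2}}{\eta},\qquad U=\frac{2LK}{\eta},\qquad \Lambda=LU=\frac{8L^{M+4}}{\eta^2},\qquad J=\lceil\log_2\Lambda\rceil. \tag{7}$$

The first lemma bounds the state while the data are small.

**Lemma 3.** If a trajectory of $\Sigma'$ satisfies $\|x_0\|\le1$ and $\|(y_t,u_t)\|\le1$ for all $t<T$, then $\|x_T\|\le K$.

*Proof.* Put $b=4L/\eta$, so that $K=L^{M+1}b$. Suppose that $\|x_T\|>K$. Let $s$ be the last time before $T$ with $\|x_s\|\le b$. For $i=0,\dots,M$, let $t_i$ be the first time after $s$ with $\|x_{t_i}\|>L^ib$. Since $\|x_{t+1}\|\le L\max(\|x_t\|,1)$ for $t<T$, we have $\|x_{t_i}\|\le L^{i+1}b$. Thus $s<t_0<\dots<t_M<T$, and the norms at these times increase strictly.

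For $s<t<T$, let $z_t$ be $x_t$ with its measured coordinates replaced by zero. Since $\|y_t\|\le1<b<\|x_t\|$, we have $\|z_t\|=\|x_t\|$. For $s<t<T-1$,

$$\|z_{t+1}-D_t(z_t,0)\|\le1+L\le\tfrac\eta2\|z_t\|. \tag{8}$$

Two of the $M+1$ pairs $(z_{t_i}/\|z_{t_i}\|,D_{t_i})$ lie in the same basic cell. Call their times $k<l$ and put $\varrho=\|z_l\|/\|z_k\|>1$. Then

$$\|\varrho z_k-z_l\|\le\frac{\eta}{4L}\|z_l\|\le\frac\eta4\|z_{l-1}\|,\qquad \|D_k-D_{l-1}\|\le\nu'+\eta. \tag{9}$$

By (8) and (9), the sequence

$$z_k,\dots,z_{l-1},\ \varrho z_k,\dots,\varrho z_{l-1},\ \varrho^2z_k,\dots,$$

with the matrices $D_k,\dots,D_{l-1}$ repeated periodically, is a relaxed trajectory with zero input. After scaling, it gives an unbounded trajectory $\zeta_t$ of $\Sigma_\varepsilon$ with $\zeta_0\in\mathbb B$, zero input and zero output.

For any controller, let $\xi_t$ be the closed-loop trajectory from $0$ with the same matrices as $\zeta_t$. Then $\xi_t+\zeta_t$ is also a closed-loop trajectory, since it has the same outputs. The two cannot both be bounded. This contradicts weak stabilizability of $\Sigma_\varepsilon$. ∎

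**Cells and shapes.** Divide $\mathbb B$ into the layers $\{2^{-i-1}<\|x\|\le2^{-i}\}$ for $0\le i<J$, and the layer $2^{-J}\mathbb B$ with index $J$. Two points $(x,D)$ and $(x',D')$ of $\mathbb B\times\mathbf D'$ belong to the same *cell* if $x$ and $x'$ lie in the same layer $i$, and $(2^ix,D)$ and $(2^ix',D')$ lie in the same basic cell. Within a cell,

$$\|x-x'\|\le\frac{\eta}{2L}\max\left(\|x\|,\frac1\Lambda\right),\qquad \|D-D'\|\le\eta. \tag{10}$$

A *shape* is a union of cells. There are at most $P=2^{(J+1)M}$ shapes. One of them is $S_0=\mathbb B\times\mathbf D'$.

**Exits and successors.** Let $S$ be a shape and let $\kappa$ be a controller. Consider a closed-loop trajectory of $\Sigma'$ with $(x_0,D_0)\in S$. If there is a first time $\tau$ with $\|(y_\tau,u_\tau)\|>1$, we call $\mathbf y=(y_0,\dots,y_\tau)$ an *exit history* of $(S,\kappa)$. It determines the inputs $u_0,\dots,u_\tau$. Clip the last of them by setting

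$$g=\max(1,\|u_\tau\|/U),\qquad \bar u=u_\tau/g .$$

By Lemma 3, every closed-loop trajectory from $S$ with history $\mathbf y$ satisfies $\|x_\tau\|\le K\le U$. Therefore the point

$$\big(D_\tau(x_\tau,\bar u)/\Lambda,\ D_{\tau+1}\big) \tag{11}$$

lies in $\mathbb B\times\mathbf D'$. The *successor* $S^+$ of $(S,\kappa)$ for the history $\mathbf y$ is the union of all cells that contain a point (11) of such a trajectory. It is a nonempty shape.

The next lemma shows that neither the rounding nor the clipping creates a situation that the relaxed system could not have produced.

**Lemma 4.** For each $(x',D')\in S^+$ there is a relaxed trajectory that starts in $S$, has the outputs $\mathbf y$ and the inputs $u_0,\dots,u_\tau$, and is at the pair $(g\Lambda x',D')$ at time $\tau+1$.

*Proof.* Take a trajectory whose point (11) lies in the same cell as $(x',D')$. We keep it up to time $\tau$ and check (6) for the last step. By (10), $\|D'-D_\tau\|\le\nu'+\eta$.

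Put $\xi=D_\tau(x_\tau,\bar u)$ and $\mu=\|(x_\tau,\bar u)\|$. The exit condition gives $\mu>1$. Since $\|\xi\|\le L\mu$, inequality (10) yields

$$\|\Lambda x'-\xi\|\le\frac{\eta}{2L}\max(\|\xi\|,1)\le\frac\eta2\mu .$$

If $g=1$, this proves (6). If $g>1$, then $\mu=U$ and $\|u_\tau\|=gU$. Moreover,

$$g\Lambda x'-D_\tau(x_\tau,u_\tau)=g(\Lambda x'-\xi)+(g-1)A_\tau x_\tau .$$

The norm of the right-hand side is at most $\frac\eta2gU+gLK=\eta\|u_\tau\|$. This again proves (6). ∎

**Lemma 5.** There is a controller for $\Sigma'$ such that $\|x_t\|\le\Lambda^P$ for all $t$, all $x_0\in\mathbb B$ and all admissible sequences.

*Proof.* Let $\mathcal W_0=\emptyset$. Let $\mathcal W_{k+1}$ be the set of shapes $S$ for which some controller $\kappa$ makes all successors of $(S,\kappa)$ lie in $\mathcal W_k$. This includes the case in which $(S,\kappa)$ has no exit history. The sets $\mathcal W_k$ increase, and they are constant once two consecutive ones agree. Hence $\mathcal W_P=\mathcal W_{P+1}$.

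*Step 1: $S_0\in\mathcal W_P$.* Suppose not, and let $\kappa$ be any controller. We construct times $t_j$, scales $r_j\ge\Lambda^j$, nonempty shapes $S_j\notin\mathcal W_P$ and outputs $y_0,\dots,y_{t_j-1}$ with the following property:

> For each $(x,D)\in S_j$, some relaxed trajectory from $S_0$ has these outputs, has the inputs that $\kappa$ assigns to them, and is at $(r_jx,D)$ at time $t_j$.

Start with $t_0=0$ and $r_0=1$. Given stage $j$, define the controller

$$\kappa_j(y'_0,\dots,y'_k)=r_j^{-1}\,\kappa(y_0,\dots,y_{t_j-1},\,r_jy'_0,\dots,r_jy'_k).$$

Since $S_j\notin\mathcal W_{P+1}$, the pair $(S_j,\kappa_j)$ has an exit history $\mathbf y'$ whose successor $S_{j+1}$ is not in $\mathcal W_P$. Let $\tau$ be its exit time and $g$ its clipping factor. Append $r_j\mathbf y'$ to the outputs, and put

$$t_{j+1}=t_j+\tau+1,\qquad r_{j+1}=g\Lambda r_j .$$

Lemma 4, scaled by $r_j$, shows that the property holds at stage $j+1$. At time $t_{j+1}-1$ we have $\|(y_t,u_t)\|>r_j\ge\Lambda^j$.

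This produces an unbounded infinite sequence $(y_t,u_t)$ that agrees with $\kappa$. The set of pairs $(x_0,(D_t)_{t\ge0})$, with $x_0\in\mathbb B$ and $(D_t)$ admissible for $\Sigma_\varepsilon$, is compact in the product topology. Consider the subset of those pairs that, under the constructed inputs, reproduce the first $t_j$ outputs. These subsets are closed and nested. They are nonempty because a finite relaxed trajectory yields a finite admissible sequence for $\Sigma_\varepsilon$, which can be continued by repeating its last matrix.

A point of their intersection gives an unbounded closed-loop trajectory of $\Sigma_\varepsilon$. Since $\kappa$ was arbitrary, this contradicts weak stabilizability.

*Step 2: the controller.* The controller works in phases $j=0,1,\dots$. At the start of phase $j$ it knows a shape $S_j\in\mathcal W_{P-j}$ that contains the true pair $(x_t/\Lambda^j,D_t)$. By Step 1, this holds for $j=0$.

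During phase $j$ it runs a controller that witnesses $S_j\in\mathcal W_{P-j}$ on the measurements $y_t/\Lambda^j$, and multiplies the inputs by $\Lambda^j$. If an exit occurs, it applies $\Lambda^j\bar u$ at that step instead. It then begins phase $j+1$ with the successor $S_{j+1}\in\mathcal W_{P-j-1}$, which is determined by the measurements. By (11), this shape contains the new true pair at scale $\Lambda^{j+1}$.

Since $\mathcal W_0$ is empty, only the phases $j\le P-1$ can occur. By Lemma 3, the state in phase $j$ satisfies $\|x_t\|\le K\Lambda^j\le\Lambda^P$. ∎
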